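# Degree theory and solution stability for variational conditions on locally contractible sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the parametric variational condition

$$0\in f(\mu,x)+N^*_{K(\lambda)}(x),$$

where $f$ is continuous, the closed sets $K(\lambda)\subset\mathbb R^n$ are locally contractible, and $N^*$ is the homological normal cone (up to sign, the microsupport of Kashiwara and Schapira). This cone contains the limiting normal cone. The two coincide for prox-regular sets and, more generally, for Clarke regular $\mathcal L$-retracts. We construct an integer-valued degree for the problem which extends the degree of the natural map with small step. As a result, the problem is solvable for every continuous $f$ on every compact locally contractible set with nonzero Euler characteristic. We also prove that an isolated solution of nonzero degree persists when the sets $K(\lambda)$ converge, are uniformly locally contractible, and have outer semicontinuous cones $N^*$. Examples show that local contractibility, its uniformity and outer semicontinuity cannot be omitted, and that the ordinary normal cone cannot replace $N^*$, even for Clarke regular sets.

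**Keywords** Solution stability · Variational conditions · Degree theory · Locally contractible sets · Normal cones · Lower semicontinuity

## 1 Introduction

A solution of an equilibrium model is useful only if it survives small errors in the data. Without monotonicity or uniqueness, the main tool for proving this is the topological degree. It is therefore important to know for which constraint sets a degree is available.

Let $M$ and $\Lambda$ be topological spaces, $X_0\subset\mathbb R^n$ an open set, $f:M\times X_0\to\mathbb R^n$ a continuous map and $K:\Lambda\to2^{\mathbb R^n}$ a multifunction with closed values. The classical variational condition asks for a point $x$ with

$$0\in f(\mu,x)+N_{K(\lambda)}(x),\tag{1}$$

where $N$ is the limiting normal cone [17]. Given a solution $x_0$ at $(\mu_0,\lambda_0)$, one wants solutions near $x_0$ at all nearby parameters. We begin with the closest earlier work.

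Hartman and Stampacchia [11] proved solvability on compact convex sets. Clarke, Ledyaev and Stern [3] obtained equilibria on epi-Lipschitz sets homeomorphic to compact convex sets. Simsek, Ozdaglar and Acemoglu [19] gave a Poincaré–Hopf formula for regions defined by smooth inequalities.

Ben-El-Mechaiekh and Kryszewski [1] proved an equilibrium theorem, with Clarke's cones, on compact $\mathcal L$-retracts of nonzero Euler characteristic. A set $K$ is an *$\mathcal L$-retract* if some continuous map $P$ from a neighborhood of $K$ into $K$ satisfies

$$\|P(z)-z\|\le L\,d_K(z)\tag{2}$$

for a constant $L$, where $d_K$ is the distance to $K$. A degree for tangent fields on such sets appears in [6]. Cornet and Czarnecki [5] used a smaller cone, under a nondegeneracy assumption on the generalized gradient of $d_K$.

For subanalytic sets, a degree is provided by the index theorem of Kashiwara [13] (see [14, Chapter IX] and Fu's normal cycle [10]). This approach rests on the finiteness properties of subanalytic sets. For gradient problems there are also nonsmooth critical point theories [4,7].

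Stability under perturbation of a nonconvex set was obtained by Robinson [16] from the normal map, and by Kien and Wong [15] from the natural map.

**Theorem 1.1** ([15], Theorem 2.2) *Let the sets $K(\lambda)$ be Clarke regular. Assume that:*

(i) *the multifunction $(\lambda,z)\mapsto(I+N_{K(\lambda)})^{-1}(z)$ has a single-valued continuous localization $\pi$ around $((\lambda_0,x_0),x_0)$;*

(ii) *on a fixed neighborhood of $x_0$ and for all small $\rho>0$, the natural map $x\mapsto x-\pi(\lambda_0,x-\rho f(\mu_0,x))$ has $x_0$ as its only zero and has nonzero degree.*

*Then a localization of the solution map of* (1) *around $x_0$ is nonempty-valued near $(\mu_0,\lambda_0)$ and lower semicontinuous at that point.*

Can condition (i) be dropped, leaving Clarke regularity alone? More generally, is there a degree that needs no projection, no estimate such as (2), and no stratification?

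We show that no degree with the usual properties exists for (1) on all Clarke regular sets. With the cone $N^*$ defined below, however, a degree exists on every closed locally contractible set. Recall that a set is *locally contractible* if every neighborhood of each of its points contains a smaller one that can be contracted within it. Among closed subsets of $\mathbb R^n$ these are exactly the neighborhood retracts [8, IV.8].

On the classes of [1] and [5], $N^*$ is contained in the cones used there, so nothing is lost by the change of cone. The cone itself is not new. Up to sign it is the microsupport of the constant sheaf on $K$ [14], a notion that Vichery [20] used to define a subdifferential. Our contribution is the degree for arbitrary continuous $f$ without subanalyticity, and its stability under suitable perturbations of $K$. We replace the natural map by a chain map, in the tradition of chain approximations in fixed point theory [18].

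We now collect the topological facts that are needed. Homology and cohomology are singular, with integer coefficients. The open ball is $B(x,r)$, the support of a chain $a$ is $|a|$, and an *$\varepsilon$-simplex* is a singular simplex of diameter less than $\varepsilon$. A $0$-cycle has coefficient sum zero, and chain maps preserve coefficient sums of $0$-chains. We use the acyclic carrier theorem and the following facts.

(T1) For every open cover there is a chain map into the chains subordinate to the cover, together with a chain homotopy from it to the identity. Neither enlarges supports [12, proof of Proposition 2.21].

(T2) Let $Z$ be a compact subset of an open set $V\subset\mathbb R^n$. A class in $H_n(V,V\setminus Z)$ is determined by its local degrees at the points of $Z$, and there is a class $o_Z$ whose local degrees are all $1$ [12, Lemma 3.27]. If the zeros of a continuous map $F:V\to\mathbb R^n$ lie in $Z$, then $F_*o_Z\in H_n(\mathbb R^n,\mathbb R^n\setminus\{0\})=\mathbb Z$ is the Brouwer degree $\deg(F,V,0)$.

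(T3) Let $a\ominus b$ be the image of the cross product of chains $a\times b$ under $(z,y)\mapsto z-y$. Its support lies in $|a|-|b|$. For a homomorphism $\theta$ that raises dimensions by $k$, and a $q$-simplex $\sigma$, put

$$\widehat\theta\sigma=\sum_{i=0}^q(-1)^{ki}\,\sigma_{[0,\dots,i]}\ominus\theta(\sigma_{[i,\dots,q]}).$$

The Alexander–Whitney diagonal and the cross product are chain maps, so $\theta\mapsto\widehat\theta$ preserves chain maps and chain homotopies. If $h$ is continuous, the Eilenberg–Zilber theorem gives a chain homotopy from $\widehat{h_\#}$ to $(I-h)_\#$ whose value on $\sigma$ is supported in $|\sigma|-h(|\sigma|)$ [8, VI.12].

For a continuous function $g$ on a set $Y\subset\mathbb R^n$, the *critical groups* at $x\in Y$ are

$$C^q(g,Y,x)=\varinjlim_{r\downarrow0}H^q\big(Y\cap B(x,r),\;Y\cap B(x,r)\cap\{g<g(x)\}\big).$$

**Theorem 1.2** ([14], Proposition 2.7.2) *Let $Y\subset\mathbb R^n$ be locally compact and locally contractible. Let $\ell,b:Y\to\mathbb R$ be continuous, with $b\ge0$ of compact support. Suppose that $C^*(\ell-sb,Y,y)=0$ whenever $s\in[0,1]$ and $\ell(y)=sb(y)$. Then $H_*(\{\ell<b\},\{\ell<0\})=0$.*

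This is the non-characteristic deformation lemma, applied to the constant sheaf and the open sets $\{\ell<sb\}$. The lemma gives vanishing of relative sheaf cohomology, which here equals singular cohomology [2, III.1]. Vanishing of integral cohomology implies vanishing of homology [12, Theorem 3.2 and Proposition 3F.12].

## 2 Main results

**Definition 2.1** Let $K\subset\mathbb R^n$ be closed. The *homological normal cone* $N^*_K$ is the multifunction whose graph is the closure of

$$\{(x,-\nabla g(x)):\ x\in K,\ g\text{ is }C^1\text{ near }x,\ C^*(g,K,x)\ne0\}.$$

A local minimizer has $C^0\neq0$. Thus $N^*_K$ is the smallest multifunction with closed graph for which Fermat's rule holds at all points with nonzero critical groups. We consider the problem

$$0\in f(\mu,x)+N^*_{K(\lambda)}(x)\tag{3}$$

and denote its solution set in $X_0$ by $S(\mu,\lambda)$. Unless stated otherwise, a solution means a solution of (3). Parameters are omitted when they are fixed. A bounded open set $X$ is *admissible* if $\overline X\subset X_0$ and $\partial X$ contains no solution.

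**Theorem 2.1** *Let $K$ be closed and $K\cap X_0$ locally contractible. To every continuous $f:X_0\to\mathbb R^n$ and every admissible $X$ one can assign an integer $\operatorname{Deg}(f,K,X)$ with the following properties.*

(a) (*Existence*) *If $\operatorname{Deg}(f,K,X)\ne0$, then $X$ contains a solution.*

(b) (*Additivity*) *If $X_1,X_2$ are disjoint open subsets of $X$ that together contain all solutions in $X$, then*
$$\operatorname{Deg}(f,K,X)=\operatorname{Deg}(f,K,X_1)+\operatorname{Deg}(f,K,X_2).$$

(c) (*Homotopy invariance*) *The degree is constant along homotopies of $f$ for which $X$ remains admissible.*

(d) (*Normalization*) *If $K\subset X$, then $\operatorname{Deg}(f,K,X)$ is the Euler characteristic $\chi(K)$.*

(e) (*Natural map*) *If the metric projection $\Pi_K$ is single-valued and continuous near $\overline X$, then for all small $\rho>0$,*
$$\operatorname{Deg}(f,K,X)=\deg\big(I-\Pi_K\circ(I-\rho f),X,0\big).$$

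(f) (*Minimizers*) *If $f=\nabla g$ and the only solution in $X$ is a local minimizer of $g$ on $K$, then $\operatorname{Deg}(f,K,X)=1$.*

*In particular, if $K$ is compact and locally contractible and $\chi(K)\ne0$, then $0\in f(x)+N_K^*(x)$ is solvable for every continuous $f$.*

The last assertion applies to every set homeomorphic to a nonempty compact convex set, however it is embedded. The next theorem allows the set to move.

**Theorem 2.2** *Let $f$ be continuous, and let each $K(\lambda)$ be closed with $K(\lambda)\cap X_0$ locally contractible. Assume that:*

(i) *for every compact $D\subset X_0$ and $\varepsilon>0$, and for $\lambda$ near $\lambda_0$,*
$$K(\lambda)\cap D\subset K(\lambda_0)+B(0,\varepsilon),\qquad K(\lambda_0)\cap D\subset K(\lambda)+B(0,\varepsilon);$$

(ii) *for every compact $D\subset X_0$ and $\beta>0$ there is $\delta>0$ such that, for $\lambda$ near $\lambda_0$ and all $z\in D$, the set $K(\lambda)\cap B(z,\delta)$ is empty or contractible within $K(\lambda)\cap B(z,\beta)$;*

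(iii) *if $x\in X_0$ and $(x,v)\notin\operatorname{gph}N^*_{K(\lambda_0)}$, then a fixed neighborhood of $(x,v)$ misses $\operatorname{gph}N^*_{K(\lambda)}$ for $\lambda$ near $\lambda_0$.*

*Let $X$ be admissible at $(\mu_0,\lambda_0)$. Then $\operatorname{Deg}(f(\mu,\cdot),K(\lambda),X)$ is defined and constant for $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$. If this degree is nonzero and $S(\mu_0,\lambda_0)\cap X=\{x_0\}$, then:*

(a) *$\hat S(\mu,\lambda):=S(\mu,\lambda)\cap X$ is nonempty for $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$;*

(b) *$\hat S$ is lower and upper semicontinuous at $(\mu_0,\lambda_0)$.*

Some comparisons are in order before the proofs. No rate is imposed in (ii), whereas (2) forces a linear one. We show below that Theorem 2.2 contains Theorem 1.1. For a fixed subanalytic set, properties (a)–(d) follow from [13], even with the support of the normal cycle in place of $\operatorname{gph}N^*_K$. We therefore do not claim that $N^*_K$ is the smallest cone that carries a degree.

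The proofs rest on four lemmas. The first turns the pointwise Definition 2.1 into a uniform statement about chains. In it, the boundary of a $0$-chain means its coefficient sum.

**Lemma 2.1** *Let $K$ be closed and $K\cap B(z,r)$ locally contractible. Suppose that $B(z,r)\times B(v,\kappa)$ misses $\operatorname{gph}N_K^*$. Let $g$ be $C^1$ with $\|\nabla g+v\|<\kappa/2$ on $B(z,r)$, and let $c\in\mathbb R$. Let $a$ be a chain in*
$$K\cap B(z,r/2)\cap\{g<c+\kappa r/8\}$$
*that has dimension zero or has its boundary in $\{g<c\}$. Then $\partial a=\partial a'$ for some chain $a'$ in $K\cap B(z,r)\cap\{g<c\}$.*

*Proof* Choose a smooth $b\ge0$ with compact support in $B(z,r)$ such that $b=\kappa r/8$ on $B(z,r/2)$ and $\|\nabla b\|\le\kappa/2$. For $s\in[0,1]$, the negative gradient of $g-c-sb$ lies in $B(v,\kappa)$. Hence all critical groups of this function on $Y=K\cap B(z,r)$ vanish.

By Theorem 1.2, the pair $(Y\cap\{g<c+b\},Y\cap\{g<c\})$ has zero homology. The chain $a$ is a relative cycle of this pair. Therefore $a=a'+\partial a''$ with $a'$ in $Y\cap\{g<c\}$. □

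From now until the end of Lemma 2.4 we assume (i)–(iii) of Theorem 2.2, and write $p=(\mu,\lambda)$, $p_0=(\mu_0,\lambda_0)$, $K_p=K(\lambda)$ and $f_p=f(\mu,\cdot)$. A single set as in Theorem 2.1, regarded as a constant multifunction, satisfies these assumptions. Indeed, (ii) follows by a Lebesgue number argument and (iii) from closedness of the graph.

We measure descent by a function $\psi_p(z,y)$ on $X_0\times X_0$. We require that $\psi$ and $\nabla_y\psi$ be continuous in $(p,z,y)$, and that

$$\psi_p(z,z)=0,\qquad \nabla_y\psi_p(z,z)=f_p(z).$$

The standard choice is $\psi_p(z,y)=\langle f_p(z),y-z\rangle$. Put

$$G_p(z,\beta,t)=\{y\in K_p\cap X_0\cap B(z,\beta):\psi_p(z,y)<-t\}.$$

Let $X$ be admissible at $p_0$. Fix $d>0$ such that $D=\{z:d_X(z)\le2d\}$ lies in $X_0$. Let $E\subset\{d_X\le d\}$ be any compact neighborhood of $\partial X$ that contains no solution at $p_0$.

**Lemma 2.2** *For every $\beta>0$ there is $\delta=\delta(\beta)\in(0,\beta)$ such that the following hold for $p$ near $p_0$.*

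(a) *$E$ contains no solution at $p$.*

(b) *For $z\in D$, every cycle in $K_p\cap B(z,\delta)$ bounds in $K_p\cap B(z,\beta)$.*

(c) *For $z\in E$ and $0<t\le\delta$, every cycle in $G_p(z,\delta,t)$ bounds in $G_p(z,\beta,t)$. The latter set is nonempty if $K_p\cap B(z,\delta)\neq\emptyset$.*

*Proof* By (iii), continuity of $f$ and compactness of $E$, there is $\kappa\in(0,d)$ such that $B(z,\kappa)\times B(-f_p(z),\kappa)$ misses $\operatorname{gph}N^*_{K_p}$ for all $z\in E$ and $p$ near $p_0$. This gives (a).

Choose $r\le\min\{\beta,\kappa\}$ and then $\delta_1\le r/2$ so that, for $z\in E$ and $p$ near $p_0$,

$$\|\nabla_y\psi_p(z,\cdot)-f_p(z)\|<\kappa/2\ \text{ on }B(z,r),\qquad \psi_p(z,\cdot)+\delta_1<\kappa r/8\ \text{ on }B(z,\delta_1).$$

Apply (ii) with $\delta_1$ in place of $\beta$ to obtain $\delta\le\delta_1$. Then (b) holds.

A cycle in $G_p(z,\delta,t)$ bounds a chain $a$ in $K_p\cap B(z,\delta_1)$. Apply Lemma 2.1 with $g=\psi_p(z,\cdot)$, $v=-f_p(z)$ and $c=-t$. It replaces $a$ by a chain in $G_p(z,r,t)$ with the same boundary. Taking for $a$ a single point proves the assertion on nonemptiness. □

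We now define the substitute for the map $x\mapsto\Pi_K(x-\rho f(x))$. Given an open set $W$, a chain $a$ in $K\cap X_0$ is *$(\eta,t)$-close* to a simplex $\sigma$ if, for all $y\in|a|$ and $z\in|\sigma|$,

$$\|y-z\|<\eta,\qquad\text{and also}\quad\psi(z,y)<-t\quad\text{in case }|\sigma|\subset W.$$

A simplex counts as one of its own faces.

**Definition 2.2** An *$\eta$-selector* for $(\psi,K,X)$ consists of numbers $\varepsilon,t>0$, open sets $W\subset V\subset X_0$ with

$$K\cap\partial X\subset W,\qquad K\cap\overline X\subset V\subset X\cup W,$$

and a chain map $\varphi$ from the $\varepsilon$-simplices of $V$ of dimension at most $n+1$ to the chains of $K\cap X_0$. We require that $\varphi\tau$ be $(\eta,t)$-close to $\sigma$ whenever $\tau$ is a face of $\sigma$.

The set $Z=(K\cap V)\setminus W=(K\cap\overline X)\setminus W$ is compact, and $V\setminus Z=W\cup(V\setminus K)$. Call an $\varepsilon$-simplex *outer* if it lies in $W$ or misses $K$. By (T1), the $\varepsilon$-simplices modulo the outer ones compute $H_n(V,V\setminus Z)$.

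Let $\sigma$ be outer, $z\in|\sigma|$, and $y\in|\varphi\tau|$ for a face $\tau$ of $\sigma$. Then $y\ne z$, because either $\psi(z,y)<0$ or $z\notin K$. Hence $0\notin|\widehat\varphi\sigma|$, and we may define

$$\operatorname{ind}\varphi=\widehat\varphi_*(o_Z)\in H_n(\mathbb R^n,\mathbb R^n\setminus\{0\})=\mathbb Z.\tag{4}$$

By (T1) and (T2), the index does not change when $\varepsilon,t,V,W$ are decreased within the limits of Definition 2.2.

**Lemma 2.3** (a) *For every $\eta>0$ there is an $\eta$-selector at $p_0$ with $K_{p_0}\cap\operatorname{int}E\subset W\subset E$.*

(b) *There is $\eta_0\in(0,d)$ such that, for each $p$ near $p_0$, any two $\eta_0$-selectors for $(\psi_p,K_p,X)$ have the same index.*

*Proof* We may assume $\eta\le d$. Put

$$\alpha_{n+1}=\eta/2,\qquad \alpha_q=\tfrac12\,\delta(\alpha_{q+1}/2)\quad(q=n,\dots,0).$$

Let $p$ be so near $p_0$ that Lemma 2.2 holds for these finitely many radii. Let $W\subset E$, $0\le q\le n$ and $0<t\le\alpha_0$. We claim that the following holds for all small $\varepsilon$.

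(F) Let $\sigma$ be an $\varepsilon$-simplex in $D$. Suppose that a cycle is a sum of chains, each $(\alpha_q,t)$-close to some face of $\sigma$. Then it bounds a chain that is $(\alpha_{q+1},t/2)$-close to $\sigma$.

To see this, take $\varepsilon<\alpha_0$ such that $|\psi_p(z,y)-\psi_p(z',y)|<t/4$ for $z,z',y\in D$ with $\|z-z'\|<\varepsilon$. Fix $z\in|\sigma|$. The cycle lies in $K_p\cap B(z,2\alpha_q)$, so by Lemma 2.2(b) it bounds in $K_p\cap B(z,\alpha_{q+1}/2)$. If $|\sigma|\subset W$, the cycle lies in $G_p(z,2\alpha_q,3t/4)$, so by Lemma 2.2(c) it bounds in $G_p(z,\alpha_{q+1}/2,3t/4)$. In both cases the choice of $\varepsilon$ gives (F).

(a) Let $p=p_0$ and $t=\delta(\alpha_0)$. Put

$$O=\{z:d_{K_{p_0}}(z)<t\},\qquad W=O\cap\operatorname{int}E,\qquad V=(O\cap X)\cup W.$$

For $z\in V$ choose a point $\varphi z\in K_{p_0}\cap B(z,\alpha_0)$. If $z\in W$, choose it in $G_{p_0}(z,\alpha_0,t)$, which is possible by Lemma 2.2(c).

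Take $\varepsilon$ small enough for (F) with each of the margins $2^{-q}t$. By induction on $q\le n+1$, (F) assigns to every $q$-dimensional $\varepsilon$-simplex $\sigma$ a chain $\varphi\sigma$ with boundary $\varphi\partial\sigma$ that is $(\alpha_q,2^{-q}t)$-close to $\sigma$. After $\varepsilon$ is decreased, $\varphi\tau$ is $(\eta,2^{-n-2}t)$-close to $\sigma$ for every face $\tau$ of $\sigma$.

(b) Take $\eta=d$ above and put $\eta_0=\alpha_0$. Let $\varphi,\varphi'$ be $\eta_0$-selectors at $p$. By decreasing their data we may suppose that they have the same $V,W,t,\varepsilon$, with $W\subset E$, $t\le\alpha_0$ and $\varepsilon$ as small as we wish.

By induction on $q\le n$, (F) assigns to every $q$-dimensional $\varepsilon$-simplex $\sigma$ a chain $\Theta\sigma$ that is $(\alpha_{q+1},2^{-q-1}t)$-close to $\sigma$ and satisfies

$$\partial\Theta\sigma=\varphi\sigma-\varphi'\sigma-\Theta\partial\sigma.$$

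For small $\varepsilon$ we have $\psi_p(z,y)<0$ whenever $z\in|\sigma|\subset W$ and $y\in|\Theta\tau|$ for a face $\tau$ of $\sigma$. Also, $\Theta$ takes its values in the chains of $K_p$. Hence $0\notin|\widehat\Theta\sigma|$ for every outer $\sigma$. By (T3), $\widehat\varphi$ and $\widehat{\varphi'}$ induce the same map in (4). □

We write $\operatorname{Deg}(\psi,K,X)$ for the common index of the $\eta$-selectors with $\eta$ small. By Lemma 2.3 for constant families, it is defined whenever $K\cap X_0$ is locally contractible and $X$ is admissible.

**Lemma 2.4** *For $p$ near $p_0$, $\operatorname{Deg}(\psi_p,K_p,X)=\operatorname{Deg}(\psi_{p_0},K_{p_0},X)$.*

*Proof* The left side is defined by Lemma 2.2(a), and by Lemma 2.3(b) it is the index of any $\eta_0$-selector at $p$. We produce such a selector from one at $p_0$.

Let $\varphi$ be an $(\eta_0/2)$-selector at $p_0$ as in Lemma 2.3(a), with data $V,W,\varepsilon,t$. Represent $o_Z$ by a chain $c$ of $\varepsilon$-simplices such that all simplices of $\partial c$ are outer. Choose $\gamma\in(0,\eta_0/4)$ with two properties:

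- the simplices of $\partial c$ that miss $K_{p_0}$ have distance greater than $2\gamma$ from it;
- $|\psi_{p_0}(z,y)-\psi_{p_0}(z,y')|<t/4$ for $z,y,y'\in D$ with $\|y-y'\|\le2\gamma$.

Repeat the induction of Lemma 2.3(a), with $\eta=\gamma$ and with no descent region, for simplices in $K_{p_0}\cap D$ and values in $K_p$. Assumption (i) provides the step in dimension zero when $p$ is near $p_0$. We obtain a chain map $j$, defined in dimensions at most $n+1$ on simplices $\tau$ of sufficiently small diameter, less than $\gamma$, with $|j\tau|\subset|\tau|+B(0,\gamma)$.

The convex carriers $\operatorname{conv}|\tau|+B(0,\gamma)$ give a chain homotopy $\Theta$ in $\mathbb R^n$ between $j$ and the inclusion. Using (T1), we may suppose that $j$ and $\Theta$ are defined on simplices of any diameter and that

$$|j\tau|\cup|\Theta\tau|\subset|\tau|+B(0,2\gamma).\tag{5}$$

By (i), a compact subset of $X_0$ that misses $K_{p_0}$ also misses $K_p$ for $p$ near $p_0$. Applying this to $\partial X\setminus W$ and $\overline X\setminus V$ gives $K_p\cap\partial X\subset W$ and $K_p\cap\overline X\subset V$. We may also assume $|\psi_p-\psi_{p_0}|<t/4$ on $D\times D$. By (5), $j\varphi$ is then an $\eta_0$-selector at $p$, with data $V,W,\varepsilon,t/2$.

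For the same reason, the simplices of $\partial c$ remain outer at $p$. The chain $c$ has local degree $1$ on an open neighborhood of $Z$. For $p$ near $p_0$, this neighborhood contains $Z_p=(K_p\cap\overline X)\setminus W$. By (T2), $c$ also represents $o_{Z_p}$.

Finally, $\widehat{\Theta\varphi}$ is a chain homotopy between $\widehat{j\varphi}$ and $\widehat\varphi$. By (5) and the two properties of $\gamma$, its value on $\partial c$ is supported away from $0$. Hence $\operatorname{ind}(j\varphi)=\operatorname{ind}\varphi$. □

*Proof of Theorem 2.1* Let $\psi^0,\psi^1$ be two descent functions for $f$. Lemma 2.4, applied to $(1-s)\psi^0+s\psi^1$ at each $s\in[0,1]$, shows that they give the same number. We denote it by $\operatorname{Deg}(f,K,X)$. The same lemma proves (c).

If $X$ contains no solution, we can take $E$ to be a neighborhood of $\overline X$. Then $Z=\emptyset$ and the index is zero. This proves (a).

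For (b), take $E$ to be a neighborhood of $\overline X\setminus(X_1\cup X_2)$. A selector from Lemma 2.3(a) restricts to a selector for $X_i$ on $(V\cap X_i)\cup W$. The set $Z$ is the disjoint union of the compact sets $Z_i=Z\cap X_i$. By (T2), $o_Z$ is the sum of the images of $o_{Z_1}$ and $o_{Z_2}$, which gives (b).

Next, use the standard $\psi$. Let $h$ be a continuous map from an open neighborhood $V$ of $K\cap\overline X$ into $K$ such that

$$\|h(x)-x\|<\eta_0\ \text{ on }K\cap\overline X,\qquad\langle f(x),h(x)-x\rangle<0\ \text{ on }K\cap\partial X.\tag{6}$$

By compactness, $h_\#$ is an $\eta_0$-selector for sufficiently small data. All fixed points of $h$ lie in $K$. Therefore (T2) and (T3) give

$$\operatorname{Deg}(f,K,X)=\deg(I-h,V\cap X,0).\tag{7}$$

If $K\subset X$, take for $h$ a neighborhood retraction onto $K$. The right side of (7) is $\chi(K)$ by the Lefschetz–Hopf theorem [8, VII.6]. This proves (d). The last assertion of the theorem follows from (a) and (d), after $f$ is extended continuously to $\mathbb R^n$.

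For (e), put $h(x)=\Pi_K(x-\rho f(x))$. For $x\in K$ we have $\|h(x)-x+\rho f(x)\|\le\rho\|f(x)\|$, and so

$$\|h(x)-x\|\le2\rho\|f(x)\|,\qquad2\rho\langle f(x),h(x)-x\rangle\le-\|h(x)-x\|^2.$$

If $h(x)=x$, then $x$ minimizes $y\mapsto\|y-x+\rho f(x)\|^2/(2\rho)$ on $K$ and is therefore a solution. Thus (6) holds for small $\rho$, and (7) gives (e).

For (f), let $x_0$ be the minimizer and normalize $g(x_0)=0$. The minimum is strict, since every local minimizer is a solution. Choose a ball $B$ around $x_0$ with $\overline B\subset X$, and $m>0$, such that $g>0$ on $(K\cap\overline B)\setminus\{x_0\}$ and $g\ge m$ on $K\cap\partial B$. Put $U_c=K\cap B\cap\{g<c\}$.

For $0<c'<c<m$, apply Theorem 1.2 to $Y=K\cap B$ and $\ell=g-c'$. Choose $b$ with $0\le b\le c-c'$ and $b=c-c'$ near $Y\cap\{g\le c\}$. A point with $\ell=sb$ differs from $x_0$, and $b$ is constant near it, so its critical groups vanish. Hence $H_*(U_c,U_{c'})=0$. For small $c'$, the set $U_{c'}$ is contractible within $U_c$. It follows that every $U_c$ with $0<c<m$ is acyclic.

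By (b) we may replace $X$ by $B\cap\{g<m/3\}$. Use $\psi(z,y)=g(y)-g(z)$. Choose a selector with $\eta$ and data so small that its values lie in $U_{2m/3}$, that $W\subset\{m/4<g<m/2\}$, that $t<m/4$, and that $g$ varies by less than $t$ on each $\varepsilon$-simplex.

Assign to $\sigma$ the set $U_{c(\sigma)}$, where $c(\sigma)=\max_{|\sigma|}g-t$ if $|\sigma|\subset W$, and $c(\sigma)=2m/3$ otherwise. This is an acyclic carrier for both $\varphi$ and the constant map $x_0$, and $U_{c(\sigma)}$ misses $|\sigma|$ whenever $\sigma$ is outer. The resulting chain homotopy and (T3) give $\operatorname{ind}\varphi=(I-x_0)_*o_Z$. This equals $1$ because $x_0\in Z$. □

*Proof of Theorem 2.2* Local constancy of the degree is Lemma 2.4. Let $\Omega\subset X$ be an open neighborhood of $x_0$. By additivity, the degree on $\Omega$ is nonzero at $p_0$. It remains nonzero near $p_0$, so $\Omega$ contains a solution for all $p$ near $p_0$. This proves (a) and lower semicontinuity.

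For upper semicontinuity, apply Lemma 2.2(a) with $E$ a neighborhood of $\overline X\setminus\Omega$. □

To apply these theorems one needs estimates of $N_K^*$. In the next result, $\partial d_K$ is Clarke's generalized gradient, and $\partial_+d_K(x)$ is the outer limit of $\partial d_K(z)$ as $z\to x$ with $z\notin K$. The hypothesis in (b) says that $-\langle v,\cdot\rangle$ has positive weak slope on $K$ at $x$ in the sense of [7].

**Theorem 2.3** *Let $K$ be closed and $x\in K$.*

(a) *$N_K(x)\subset N_K^*(x)$.*

(b) *Suppose that, for some $r,\omega>0$, a continuous map $H:(K\cap B(x,r))\times[0,r]\to K$ satisfies*
$$\|H(y,s)-y\|\le s,\qquad\langle v,H(y,s)-y\rangle\ge\omega s.$$
*Then $v\notin N_K^*(x)$.*

(c) *If a continuous map $P$ from a neighborhood of $x$ into $K$ satisfies* (2), *then $N_K^*(x)$ is contained in Clarke's normal cone. If $K$ is also Clarke regular at $x$, then $N^*_K(x)=N_K(x)$.*

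(d) *If $0\notin\partial_+d_K(x)$, then $N_K^*(x)\subset\{0\}\cup\mathbb R_+\partial_+d_K(x)$.*

*Proof* (a) If $v$ is a proximal normal at $x$, then $x$ is a local minimizer on $K$ of $-\langle v,\cdot\rangle+C\|\cdot-x\|^2$ for some $C$. Thus $v\in N_K^*(x)$. Limiting normals are limits of proximal normals, and the graph of $N_K^*$ is closed.

(b) Let $x'\in K\cap B(x,r)$, and let $g$ be $C^1$ with $\|\nabla g(x')+v\|<\omega/2$. This inequality persists on every small ball $B$ around $x'$. As long as $y$ and $H(y,s)$ lie in $B$, we therefore have

$$g(H(y,s))\le g(y)-\omega s/2.$$

Choose $s_0>0$ small and then a much smaller ball $B'$ around $x'$. On $[0,s_0]$, the homotopy $H$ moves $K\cap B'$ within $K\cap B$ into $\{g<g(x')\}$ and does not increase $g$. The corresponding restriction map of relative cohomology is zero, so $C^*(g,K,x')=0$. Thus $B(x,r)\times B(v,\omega/2)$ misses $\operatorname{gph}N_K^*$.

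(c) If $v$ is not a Clarke normal, there is a unit Clarke tangent $u$ with $\langle v,u\rangle>0$. Then $d_K(y+su/2)/s\to0$ as $y\to x$ in $K$ and $s\downarrow0$. By (2), the map $H(y,s)=P(y+su/2)$ satisfies (b) for small $r$. Under Clarke regularity, the Clarke and limiting cones agree.

(d) Let $v$ lie outside the stated cone. The compact set $\partial_+d_K(x)$ misses the ray $\mathbb R_+v$. Hence there is $c>0$ such that $\partial d_K(z)$ has distance at least $2c$ from this ray for all $z\notin K$ near $x$. Separation, upper semicontinuity of $\partial d_K$ and a partition of unity give a smooth field $u$ on this part of the complement of $K$ with

$$\|u\|\le1,\qquad\langle u,v\rangle\ge0,\qquad\langle u(z),w\rangle\le-c\quad\text{for }w\in\partial d_K(z).$$

The trajectory from $z$ reaches $K$ within time $d_K(z)/c$. Let $P(z)$ be its endpoint, and put $P=I$ on $K$. This time bound and continuous dependence on initial data make $P$ continuous. Moreover, $P$ satisfies (2) and $\langle v,P(z)-z\rangle\ge0$. Now (b) applies to $H(y,s)=P(y+\kappa sv)$ with $\kappa>0$ small. □

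Parts (c) and (d) compare $N^*$ with the cones of [1] and [5]. The inclusion in (c) can be strict. For $K=\{x\in\mathbb R^2_+:x_1x_2=0\}$, Clarke's cone at the origin is $\mathbb R^2$. Sliding along $K$ verifies (b) whenever $v_1v_2<0$, so $N_K^*(0)\subset\{v:v_1v_2\ge0\}$.

We can now recover Theorem 1.1. Under its assumption (i), the nearest points of $K(\lambda)$ to $z$ lie close to $x_0$ when $(\lambda,z)$ is near $(\lambda_0,x_0)$. They must then equal $\pi(\lambda,z)$. So the metric projection is locally single-valued and jointly continuous.

Continuity of the distance functions gives (i) of Theorem 2.2, and projecting segments gives local contractibility and (ii). Theorem 2.3(c) gives $N^*=N$. For $v$ in a bounded set and a fixed small $s>0$, the relation $v\in N_{K(\lambda)}(x)$ is equivalent to $\pi(\lambda,x+sv)=x$, which gives (iii). Finally, Theorem 2.1(e) identifies the degrees.

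Our next result concerns the classical problem (1) and allows the curvature of the sets to blow up. A closed set has *reach at least $r$* if every point at distance less than $r$ from it has a unique nearest point. The projection is then continuous there, the set is Clarke regular, and every unit normal $u$ at a point $y$ satisfies

$$\langle u,y'-y\rangle\le\|y'-y\|^2/(2r)\quad\text{for all }y'\text{ in the set}\tag{8}$$

(see [9, Theorem 4.8]).

**Theorem 2.4** *Let $f$ be continuous, let $K(\lambda)$ have reach at least $r(\lambda)>0$, and let $e(\lambda)$ be its Hausdorff distance from $K(\lambda_0)$. Assume that:*

(i) *$e(\lambda)\to0$ and $e(\lambda)/r(\lambda)\to0$ as $\lambda\to\lambda_0$;*

(ii) *$x_0$ is an isolated solution of* (1) *at $(\mu_0,\lambda_0)$, at which the natural map has nonzero local degree for small $\rho$.*

*Then assertions* (a) *and* (b) *of Theorem 2.2 hold for problem* (1) *on a small ball $X$ around $x_0$.*

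*Proof* By Theorem 2.3(c), problems (1) and (3) coincide. Projecting segments shows that each set is locally contractible. By Theorem 2.1(e), it remains to verify (ii) and (iii) of Theorem 2.2. Write $e=e(\lambda)$, $\Pi_\lambda=\Pi_{K(\lambda)}$ and $\Pi_0=\Pi_{K(\lambda_0)}$.

Let $y_0\in K(\lambda)\cap B(z,\delta)$. If $e<r(\lambda)$ and $2\delta+e<r(\lambda_0)$, the homotopies

$$\Pi_\lambda((1-s)y+s\Pi_0y),\qquad\Pi_\lambda\Pi_0((1-s)y+sy_0),\qquad s\in[0,1],$$

performed in succession, contract $K(\lambda)\cap B(z,\delta)$ within $K(\lambda)\cap B(z,3\delta+2e)$. This proves (ii).

For (iii) we may suppose $e>0$. Put $s=\min\{r(\lambda),\sqrt e\}$, so that $s\to0$ and $e/s\to0$. Let $v$ be a unit normal to $K(\lambda)$ at $x$. By (8), the point $x+sv$ has distance $s$ from $K(\lambda)$. Projecting it onto $K(\lambda_0)$ gives

$$x+sv=y+s'u,\qquad |s'-s|\le e,$$

where $u$ is a unit normal to $K(\lambda_0)$ at $y$.

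Choose $y'\in K(\lambda_0)$ with $\|y'-x\|\le e$. Then $\|y'-y\|\le4s$ and $\langle u,y'-y\rangle\ge s-2e-s\langle u,v\rangle$. By (8),

$$1-\langle u,v\rangle\le\frac{2e}s+\frac{8s}{r(\lambda_0)}.$$

The distance from $(x,v)$ to $\operatorname{gph}N_{K(\lambda_0)}$ therefore tends to zero uniformly. By homogeneity and the convergence of the sets, the same holds for all normals in a bounded set. This proves (iii). □

We finish with examples that show the scope of the results.

*Example 2.1* Consider the semialgebraic topological disc

$$K=\{(s^2\cos\theta,s^2\sin\theta,s):0\le s\le1,\ |\theta|\le\pi\}.$$

Away from the origin it is a smooth surface with boundary. The regular normal cone at the origin is $\{v:v_3\le0\}$, and it contains all limits of nearby normals. Hence $K$ is Clarke regular everywhere.

Take the strongly monotone affine maps

$$f(\mu,x)=(x_1-\mu x_2,\ x_2+\mu x_1,\ x_3-\mu).$$

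At $\mu=0$ the origin is the unique solution of (1), and it minimizes $\|x\|^2/2$. For $\mu>0$, problem (1) has no solution. Indeed, at $x\ne0$ both vectors $\pm(-x_2,x_1,0)$ are tangent, and $f(\mu,x)$ is not orthogonal to them. At the origin, $-f(\mu,0)=(0,0,\mu)$ is not normal.

Since $\chi(K)=1$, no degree for (1) on this set can have properties (a) and (d) of Theorem 2.1. The missing normal is detected by $C^2(-x_3,K,0)=\mathbb Z$.

Now cut a thin slit by imposing $|\theta|\le\pi-e^{-1/s}$ for $s>0$, and call the resulting disc $K'$. The formula

$$(s,\theta)\mapsto\Big(s+t/2,\ \frac{s\theta}{s+t/2}\Big)$$

defines a continuous deformation of $K'$ near the origin. Its displacement is $\frac t2\big((0,0,1)+O(s+t)\big)$. By Theorem 2.3, $N^*_{K'}=N_{K'}$ everywhere. Thus the classical problem (1) on $K'$ is solvable for every continuous $f$.

At height $s$ the two edges of the slit are at distance $O(s^2e^{-1/s})$, while a path in $K'$ joining them has diameter at least $s^2/2$ for small $s$. Hence $K'$ is not an $\mathcal L$-retract. The flat contact of the edges also shows that it is not subanalytic.

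*Example 2.2* (a) Local contractibility cannot be omitted. Let $\xi$ be the planar field given in polar coordinates by $\dot r=(r-1)(2-r)$, $\dot\theta=1$. Let $K$ be the closure of an orbit with $1<r<2$, which consists of two circles and a spiral. Its Euler characteristic is $1$ in singular homology and $-1$ in Čech cohomology. The flow, suitably slowed, satisfies Theorem 2.3(b) with $v=\xi(x)$ at every $x\in K$. So (3) has no solution for $f=-\xi$.

(b) Assumption (ii) of Theorem 2.2 cannot be omitted. Let $K(\lambda)=\{x\in\mathbb R^2:\|x\|=\lambda\}$ for $\lambda\ge0$, and let $f(x)=(-x_2,x_1)$. Assumptions (i) and (iii) hold at $\lambda_0=0$, where the degree is $1$. There is no solution for $\lambda>0$.

(c) Assumption (iii) of Theorem 2.2 cannot be omitted, and the limit $0$ for $e/r$ in Theorem 2.4 cannot be replaced by any positive bound. Fix $c>0$ and put

$$f(x)=(-x_2,x_1,1),\qquad K(0)=\{x_3\ge0\},\qquad K(\lambda)=\{x_3\ge c\lambda\sin(x_2/\lambda)\}\quad(\lambda>0).$$

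The set $K(\lambda)$ is the image of $K(0)$ under a homeomorphism that moves points by at most $c\lambda$. Thus (i) and (ii) of Theorem 2.2 hold. Its reach is at least $\lambda/c$, so we can take $e(\lambda)/r(\lambda)\le c^2$.

At $\lambda=0$ the only solution is the origin. The natural map near it is $(-\rho x_2,\rho x_1,x_3)$, which has degree $1$. For $\lambda>0$, a solution lies on the boundary and satisfies $x_2=0$ and $x_1=-c\cos(x_2/\lambda)$. The only solution is therefore $(-c,0,0)$, and lower semicontinuity fails. □
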